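\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\vb}{\boldsymbol\beta}
\newcommand{\bb}[1]{\breve{\boldsymbol\beta}^{(#1)}}
\newcommand{\vx}{\mathbf x}
\newcommand{\va}{\mathbf a}
\newcommand{\vv}{\mathbf v}
\newcommand{\ve}{\mathbf e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ep}{\epsilon}

\begin{document}
\title{Batch-Number Constraints for the Gradient-Enhanced Renewable Lasso under Strong Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Peng, Guo and Lian (2026) proved that a renewable lasso which stores historical gradients attains the offline rate, with a constant that is free of the number of batches but depends on the signal strength. We study how far this agreement with the offline lasso can be made uniform in the signal strength, for logistic regression with Gaussian covariates. First, we show that the stored Taylor expansions limit the growth of the estimate, whatever shrinkage penalty and tuning are used. Under conditions on sparsity, risk and batch size, its norm grows by a factor of order at most $b^{1/5}$ over $b$ equal batches. We then prove matching bounds for every batch schedule in a model with one active covariate. The worst-case ratio of the renewable error to the offline error is of order $B^{1/10}$ for $B$ equal batches. When batch sizes grow geometrically with ratio $q$, it is exponential in $B$ if $q<16$ and bounded if $q>16$. For nondecreasing batch sizes with total $N$, a bounded ratio forces $B=O(\log N)$. All exponents are determined up to an arbitrarily small error. In the same model, reweighting the batches removes the constraint without additional storage.
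\end{abstract}

\section{Introduction}

\subsection{Background and literature review}

When data arrive in batches and cannot be kept, an estimator has to work with summaries of the past. Renewable estimation \citep{luosong} replaces the loss of each old batch by a quadratic function. \cite{luo} combined this idea with the lasso, using a quadratic that omits the historical gradient. Their error bound after $b$ batches contains a factor $C^b$, and so is nearly optimal only when $b=o(\log N)$, where $N$ is the sample size.

\cite{gao} kept the full second-order expansion of each batch and obtained the offline rate with a constant independent of $b$. \cite{ham} proved similar bounds for M-estimation, under a sample size condition that involves the restricted curvature of the loss. For least squares the expansion is exact, and the renewable and offline lassos coincide; see \cite{ham} and \cite{guo}. The latter paper also gives an example in which omitting the gradient drives the estimate to zero. To our knowledge, no lower bound separates the estimator that keeps the gradient from the offline lasso.

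In logistic regression, the constants in such error bounds depend on the signal strength $R$, the Euclidean norm of the true parameter. For offline maximum likelihood with Gaussian covariates this dependence is understood. The curvature along the signal is of order $R^{-3}$, and in dimension $d$ a sample size of order $Rd$ suffices for the optimal excess risk \citep{clm}; see also \cite{kvdg}. Convergence results for recursive second-order methods are given by \cite{bercu} and \cite{dvw}. The lower bounds of \cite{hkl} for large parameter norms use worst-case distributions and apply to offline estimators as well, so they do not measure a cost of renewal.

\subsection{Motivation and contributions}

The rate in Theorem 1 of \cite{gao} is already that of the offline lasso. The natural strengthening is that the renewable lasso is as accurate as the offline lasso up to a universal constant, however the data are divided into batches. We show that this is false and determine what holds instead. The obstacle is that early estimates of a strong signal are too short. The Hessians stored at these estimates are much too large along the signal, and they hold back every later update.

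Our contributions are as follows. (1) We associate with every batch schedule an explicit sequence $\rho_b$ and prove that it limits the growth of the norm of the estimate. The bound holds simultaneously for all shrinkage penalties, convex or not, even if they are chosen with knowledge of the true parameter. (2) In a model with one active covariate and arbitrary dimension, we prove two-sided bounds for the estimator of \cite{gao}. They give its worst-case loss relative to the offline lasso for every schedule. Both a factor $C^b$ and a logarithmic constraint on the number of batches reappear, and geometric schedules have a threshold at ratio $16$. In this model, increasing batch weights restore offline accuracy for all schedules.

These results do not contradict Theorem 1 of \cite{gao} for a fixed true parameter, since its constants depend on $R$ through the quantity $m_0$ in their Lemma 2. Our proofs compare the estimates with deterministic upper and lower solutions, as is usual for differential inequalities, and handle inactive covariates by the primal--dual witness method of \cite{wain}.

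\subsection{Notations and organization}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $\ve_1$ for the first coordinate vector, $t_+=\max(t,0)$, and $\sigma(t)=1/(1+e^{-t})$. Positive constants $c,C$ may change between occurrences. These constants, and those implicit in $\lesssim$ and $\asymp$, depend only on an accuracy parameter $\ep$ unless stated otherwise. In particular, they never depend on $R$.

Section~\ref{sec:limit} gives the general growth limit. Section~\ref{sec:lasso} gives the two-sided bounds and their consequences. Section~\ref{sec:conc} discusses what remains open. Proofs are in the appendix.

\section{A growth limit for renewable estimation}\label{sec:limit}

We use the following model, which satisfies Assumptions 1 and 2 of \cite{gao}.

\begin{assumption}\label{ass:model}
The observations $(\vx_i,y_i)\in\mathbb R^p\times\{0,1\}$ are independent, $\vx_i\sim N(\mathbf 0,\mathbf I_p)$, and $\Pr(y_i=1\mid\vx_i)=\sigma(\vx_i^\top\vb_0)$, with $R:=\|\vb_0\|>0$.
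\end{assumption}

The loss of observation $i$ is $\ell_i(\vb)=\log(1+e^{\vx_i^\top\vb})-y_i\vx_i^\top\vb$. The risk is $\cR(\vb)=\E\ell_i(\vb)$, and the excess risk is $\cE(\vb)=\cR(\vb)-\cR(\vb_0)$. The batches $\mathcal D^{(1)},\ldots,\mathcal D^{(B)}$ have deterministic sizes $n_1,\ldots,n_B$. Put $N_b=\sum_{j\le b}n_j$, $N=N_B$ and $\cL^{(j)}=\sum_{i\in\mathcal D^{(j)}}\ell_i$. Fix a number $L\ge\log(p\vee N)$.

Given estimates $\bb{1},\ldots,\bb{b-1}$, let $\mathcal Q^{(j)}$ be the second-order Taylor polynomial of $\cL^{(j)}$ at $\bb{j}$. Up to an additive constant, the gradient-enhanced surrogate of \cite{gao} is
\begin{equation}\label{eq:sur}
\breve\cL^{(b)}(\vb)=\frac1{N_b}\Big\{\cL^{(b)}(\vb)+\sum_{j<b}\mathcal Q^{(j)}(\vb)\Big\}.
\end{equation}
We call $\bb{1},\ldots,\bb{B}$ a \emph{shrinkage path} if
\begin{equation}\label{eq:shrink}
\big\langle\nabla\breve\cL^{(b)}(\bb{b}),\bb{b}\big\rangle\le0,\qquad b\le B.
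\end{equation}
This holds whenever $\bb{b}$ is a local minimizer of $\breve\cL^{(b)}+P_b$, where $P_b(t\vb)\le P_b(\vb)$ for $0\le t\le1$. The lasso, adaptive lasso, elastic net, SCAD, MCP and $\ell_0$ penalties all qualify, with any tuning, as does the zero penalty.

The following calculation motivates our main definition. For a very strong signal and large $r$, the risk at distance $r$ along $\vb_0$ is nearly proportional to $1/r$. Suppose that every observation had exactly this loss. An update would balance the pull $n_b/r^2$ of the new batch against the stored curvature $\sum_{j<b}2n_j/r_j^3$, where the $r_j$ are the earlier estimates. We therefore set $\rho_1=1$ and let $\rho_b>\rho_{b-1}$ be the unique solution of
\begin{equation}\label{eq:rho}
\frac{n_b}{\rho_b^2}=2(\rho_b-\rho_{b-1})\sum_{j<b}\frac{n_j}{\rho_j^3}.
\end{equation}

\begin{prop}\label{prop:rho}
Let $n_1,n_2,\ldots$ be any positive numbers and let $j\le b$.
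\begin{itemize}
\item[(a)] We have $\{2N_b/(5N_j)\}^{1/5}\le\rho_b/\rho_j\le\{5N_b/(2N_j)\}^{1/3}$.
\item[(b)] If $n_l\le N_j$ for $j<l\le b$, then $\rho_b/\rho_j\le2(N_b/N_j)^{1/5}$. In particular, $\rho_b\asymp b^{1/5}$ for equal batches.
\item[(c)] If $n_b=n_1q^{b-1}$ with $q>1$, then $\rho_b\asymp\chi(q)^b$, with constants depending on $q$. Here $\chi(q)>1$ solves $3\chi^3-2\chi^2=q$.
\end{itemize}
\end{prop}

The next condition asks that the estimates be sparse and predict no worse than a fair coin.

\begin{assumption}\label{ass:path}
For a given integer $k\ge1$ and all $b\le B$, $\|\bb{b}\|_0\le k$ and $\cR(\bb{b})\le\log2$.
\end{assumption}

\begin{thm}\label{thm:limit}
Suppose Assumption~\ref{ass:model} holds and $0<\ep\le1/4$. There is a constant $K=K(\ep)$ with the following property. Let $r_*\ge K$, and put $\bar r_1=r_*$ and $\bar r_b=3r_*\rho_b^{1+\ep}$ for $b\ge2$. Consider either of two cases:
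\begin{itemize}
\item[(a)] $n_b\ge KkL\bar r_b$ for all $b\le B$, and paths satisfy Assumption~\ref{ass:path};
\item[(b)] $n_1\ge KLr_*$, and paths consist of nonnegative multiples of $\vb_0$.
\end{itemize}
With probability at least $1-e^{-L}$, every such shrinkage path with $\|\bb{1}\|\le r_*$ satisfies
\[
\|\bb{b}\|\le\bar r_b,\qquad\forall\,b\le B.
\]
Consequently, $\|\bb{b}-\vb_0\|\ge R/2$ and $\cE(\bb{b})\ge c/\bar r_b$ whenever $R\ge2\bar r_b$. In case (a), the condition $\|\bb{1}\|\le r_*$ is automatic on this event if $\bb{1}$ is a lasso estimate with tuning parameter at least $r_*^{-2}$.
\end{thm}

\begin{rmk}
Under the conditions of the theorem, an error below $R/2$ requires $N_b/n_1\gtrsim(R/r_*)^{3/(1+\ep)}$ for any schedule, and $N_b/n_1\gtrsim(R/r_*)^{5/(1+\ep)}$ for equal batches. In contrast, the sample size needed by offline maximum likelihood on a known support is linear in $R$ \citep{clm}. Some condition on $\bb{1}$ is unavoidable, since a penalty chosen with knowledge of the truth could return $\vb_0$ at once.
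\end{rmk}

\begin{rmk}
For geometric schedules, the size condition in (a) holds for all $b$ as soon as $n_1\ge CkLr_*$, with $C$ depending also on $q$. For equal batches of size $n$ and a lasso start, $r_*\asymp(n/L)^{1/4}$, and the condition allows $B$ up to order $\{(n/L)^{3/4}/k\}^{5/(1+\ep)}$. Case (b) allows batches of size one after the first, and shows that knowing the direction of $\vb_0$ does not help.
\end{rmk}

\section{The renewable lasso under strong signals}\label{sec:lasso}

We now compare the renewable and offline lassos,
\[
\bb{b}=\argmin_{\vb}\{\breve\cL^{(b)}(\vb)+\lambda_b\|\vb\|_1\},\qquad
\hat\vb^{(b)}=\argmin_{\vb}\Big\{\frac1{N_b}\sum_{j\le b}\cL^{(j)}(\vb)+\lambda_b\|\vb\|_1\Big\},
\]
where $\lambda_b=C_0\sqrt{L/N_b}$ and $C_0\ge10$. For $p\ge N$ and $L=\log p$, this is the tuning in Theorem 1 of \cite{gao}. Define
\[
\theta_b=\min\{R,\lambda_b^{-1/2}\},\qquad
G(u)=\max_{1\le j\le b\le B}\frac{(N_b/N_j)^{1/2}}{(\rho_b/\rho_j)^{2(1+u)}}.
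\]
The first quantity will be the order of the norm of the offline lasso. The second is at least one and depends only on the schedule. The following theorem needs no condition on the path or on $n_2,\ldots,n_B$.

\begin{thm}\label{thm:lasso}
Suppose Assumption~\ref{ass:model} holds with $\vb_0=R\ve_1$, and let $0<\ep\le1/4$. There is $K=K(\ep)$ such that, if $\theta_1\ge K$, the following holds with probability at least $1-Ce^{-2L}$. For all $b\le B$, the renewable lasso is unique and equals $r_b\ve_1$, where
\begin{gather}
c\min_{j\le b}\theta_j(\rho_b/\rho_j)^{1-\ep}\le r_b\le3\min_{j\le b}\theta_j(\rho_b/\rho_j)^{1+\ep},\label{eq:norm}\\
\tfrac1{32}\min\{R,R^3\lambda_b\}\le R-r_b\le C\,G(-\ep)R^3\lambda_b.\label{eq:err}
\end{gather}
If $\theta_1=R$, the factor $G(-\ep)$ can be omitted.
\end{thm}

The offline lasso is the case of a single batch of size $N_b$. Thus
\begin{equation}\label{eq:off}
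\|\hat\vb^{(b)}\|\asymp\theta_b,\qquad\|\hat\vb^{(b)}-\vb_0\|\asymp\min\{R,R^3\lambda_b\}
\end{equation}
for all $b\le B$, with probability at least $1-Ce^{-L}$. We measure the cost of renewal by
\[
\Pi=\max_{b\le B}\frac{\|\bb{b}-\vb_0\|}{\|\hat\vb^{(b)}-\vb_0\|}.
\]

\begin{cor}\label{cor:ratio}
In the setting of Theorem~\ref{thm:lasso}, suppose $\lambda_1^{-1/2}\ge K$. Then $\Pi\le CG(-\ep)$ for each $R\ge K$, and $\Pi\ge cG(\ep)$ for some deterministic $R\ge K$. Each bound holds with probability at least $1-Ce^{-L}$. Moreover:
\begin{itemize}
\item[(a)] For equal batches, $G(\pm\ep)\asymp B^{(1\mp4\ep)/10}$.
\item[(b)] Let $n_b=n_1q^{b-1}$, let $\ep$ be small enough in terms of $q$, and let constants depend on $q$. If $1<q<16$, then $G(\ep)\ge cA_q^B$ for some $A_q>1$. If $q>16$, then $G(-\ep)\le C$.
\item[(c)] Let $\ep=1/8$ and $n_1\le\cdots\le n_B$. If $\Pr(\Pi\le A)\ge1/2$ for every $R\ge K$, then
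\[
B\le1+CA^{20}\log(N/n_1).
\]
\end{itemize}
\end{cor}

\begin{rmk}
When the sample size is multiplied by $q$, the norm of the offline lasso is multiplied by $q^{1/4}$ until it approaches $R$. The renewable estimate can gain only the factor $\chi(q)$. The two agree when $3\chi^3-2\chi^2=\chi^4$, that is, at $\chi=2$ and $q=16$.
\end{rmk}

\begin{rmk}
For equal batches, \eqref{eq:norm} places $r_b$ between constant multiples of $\min\{R,\lambda_1^{-1/2}b^{(1\pm\ep)/5}\}$. If $R\ge2\lambda_b^{-1/2}$, Lemma~\ref{lem:pop} then places the excess risk between constant multiples of $\lambda_1^{1/2}b^{-(1\pm\ep)/5}$, while that of the offline lasso is of order $\lambda_1^{1/2}b^{-1/4}$. These examples meet the sample size conditions stated in Theorem 1 of \cite{gao} when $n_1/L^2\to\infty$. The gap disappears when $\theta_1=R$, that is, when $n_1\ge C_0^2LR^4$. Under their conditions this eventually holds if $R$ is fixed.
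\end{rmk}

The loss is caused by the influence of the early expansions, which suggests giving them less weight. Increasing weights were used for a similar purpose in Hessian averaging by \cite{na}. With $N_0=0$ and $\omega_j=N_j+N_{j-1}$, replace \eqref{eq:sur} by
\begin{equation}\label{eq:weighted}
\frac1{N_b^2}\Big\{\omega_b\cL^{(b)}(\vb)+\sum_{j<b}\omega_j\mathcal Q^{(j)}(\vb)\Big\}.
\end{equation}
This surrogate is updated recursively, with summaries of the same size as before.

\begin{thm}\label{thm:weight}
Suppose Assumption~\ref{ass:model} holds with $\vb_0=R\ve_1$, and $\theta_1$ exceeds a sufficiently large absolute constant. For every schedule, with probability at least $1-Ce^{-2L}$, the renewable lasso based on \eqref{eq:weighted} satisfies
\[
\|\bb{b}-\vb_0\|\le C\min\{R,R^3\lambda_b\},\qquad\forall\,b\le B,
\]
where $C$ is an absolute constant.
\end{thm}

\section{Conclusion and discussions}\label{sec:conc}

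Storing the historical gradient removes the batch-number constraint for a fixed signal. We have shown that the constraint returns if one asks for offline accuracy uniformly in the signal strength. Its form is governed by the scalar recursion \eqref{eq:rho}, and under the conditions of Theorem~\ref{thm:limit} a change of penalty does not lift the growth limit.

Several questions remain. The matching bounds and the guarantee for reweighting are proved for one active covariate; an extension to general sparsity requires control of the directions of the estimates. For general paths, Theorem~\ref{thm:limit} applies only while the norm is below a multiple of $n_b/(kL)$. Because of the parameter $\ep$, our bounds do not decide the boundary case $q=16$. Finally, we have not optimized the constants or examined the size of the effect at moderate signal strengths.

\begin{thebibliography}{99}
\bibitem[Bercu et~al.(2020)]{bercu} Bercu, B., Godichon, A. and Portier, B. (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. \emph{SIAM J. Control Optim.} 58, 348--367.
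\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Chardon et~al.(2024)]{clm} Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
\bibitem[de Vilmarest and Wintenberger(2021)]{dvw} de Vilmarest, J. and Wintenberger, O. (2021). Stochastic online optimization using Kalman recursion. \emph{J. Mach. Learn. Res.} 22.
\bibitem[Gao et~al.(2026)]{gao} Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable lasso without batch-number constraints: a gradient-enhanced approach. arXiv:2606.11738.
\bibitem[Guo et~al.(2026)]{guo} Guo, J., Li, R. and Xue, L. (2026). Score-preserving continual lasso under task shift. arXiv:2610.32708.
\bibitem[Ham et~al.(2026)]{ham} Ham, D., Yu, M. and Jacobson, T. (2026). Large-scale linear hypothesis testing for high-dimensional online M-estimation. arXiv:2610.07418.
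\bibitem[Hazan et~al.(2014)]{hkl} Hazan, E., Koren, T. and Levy, K.~Y. (2014). Logistic regression: tight bounds for stochastic and online optimization. \emph{Conference on Learning Theory}.
\bibitem[Kuchelmeister and van de Geer(2024)]{kvdg} Kuchelmeister, F. and van de Geer, S. (2024). Finite sample rates for logistic regression with small noise or few samples. \emph{Sankhy\=a A}.
\bibitem[Luo et~al.(2023)]{luo} Luo, L., Han, R., Lin, Y. and Huang, J. (2023). Online inference in high-dimensional generalized linear models with streaming data. \emph{Electron. J. Stat.} 17, 3443--3471.
\bibitem[Luo and Song(2020)]{luosong} Luo, L. and Song, P.~X.-K. (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B} 82, 69--97.
\bibitem[Na et~al.(2023)]{na} Na, S., Derezi\'nski, M. and Mahoney, M.~W. (2023). Hessian averaging in stochastic Newton methods achieves superlinear convergence. \emph{Math. Program.} 201, 473--520.
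\bibitem[Wainwright(2009)]{wain} Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory} 55, 2183--2202.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}
\section{Technical proofs}

We use Bernstein's inequality in the following form \citep[Theorem 2.10]{blm}. If the $X_i$ are independent and $\sum_i\E|X_i|^m\le m!\,vu^{m-2}/2$ for all integers $m\ge2$, then
\[
\Pr\Big\{\Big|\sum_i(X_i-\E X_i)\Big|>\sqrt{2vt}+ut\Big\}\le2e^{-t},\qquad t>0.
\]
For $X_i\in[0,u]$ one may take $v=u\sum_i\E X_i$. Throughout,
\[
\varphi(t)=3t^2-2t^3,\qquad\mu=(2\pi)^{-1/2},\qquad\kappa=\mu\pi^2/6\in(0.65,0.66).
\]
Note that $\varphi$ is strictly decreasing on $[1,\infty)$.

\subsection{Proof of Proposition \ref{prop:rho}}

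Put $V_b=\rho_b^3\sum_{j\le b}n_j\rho_j^{-3}$ and $\chi_b=\rho_b/\rho_{b-1}$. Then \eqref{eq:rho} gives
\begin{equation}\label{eq:V}
n_b=2\chi_b^2(\chi_b-1)V_{b-1},\qquad V_b=\chi_b^3V_{b-1}+n_b=(3\chi_b^3-2\chi_b^2)V_{b-1}.
\end{equation}
Hence $(V_b-V_{b-1})/n_b=(3\chi_b^2+\chi_b+1)/(2\chi_b^2)\in[3/2,5/2]$. Since $V_1=n_1$,
\begin{equation}\label{eq:VN}
N_b\le V_b\le\tfrac52N_b.
\end{equation}
For $\chi\ge1$ we have $\chi^3\le3\chi^3-2\chi^2$ and
\[
1\le\frac{\chi^5}{3\chi^3-2\chi^2}=1+\frac{(\chi-1)^2(\chi+2)}{3\chi-2}\le1+3(\chi-1)^2.
\]
Multiplying over batches $j+1,\ldots,b$ and using \eqref{eq:VN} proves (a).

In case (b), $\chi_l-1\le n_l/(2N_{l-1})$ and $N_l\le2N_{l-1}$ for $j<l\le b$. Thus
\[
\sum_{j<l\le b}(\chi_l-1)^2\le\frac{N_j}2\sum_{j<l\le b}\frac{n_l}{N_{l-1}N_l}\le\frac12,
\]
and $(\rho_b/\rho_j)^5\le e^{3/2}V_b/V_j\le32N_b/N_j$.

In case (c), $n_b/V_{b-1}\in[2(q-1)/5,q]$, so all $\chi_b$ lie in a compact subinterval of $(1,\infty)$ depending only on $q$. By \eqref{eq:V}, for $b\ge2$,
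\[
\chi_{b+1}^2(\chi_{b+1}-1)=q\,\frac{\chi_b-1}{3\chi_b-2}.
\]
This recursion has the fixed point $\chi(q)$. In the variable $\log(\chi-1)$, the logarithm of the left side has derivative at least one. The logarithm of the right side has derivative $1/(3\chi-2)$, which is bounded below one on compact subintervals of $(1,\infty)$. Therefore $\chi_b\to\chi(q)$ geometrically, and $\prod_{2\le l\le b}\{\chi_l/\chi(q)\}$ is bounded away from zero and infinity.
\hfill$\Box$

\subsection{Some useful lemmas}

For $Z\sim N(0,1)$, let $F(r)=\E\log(1+e^{rZ})$ and $h(r)=\E\{|Z|\sigma(-r|Z|)\}$.

\begin{lem}[Population loss]\label{lem:pop}
\begin{itemize}
\item[(a)] We have $F'=\mu-h$. On $(0,\infty)$, the functions $r^2h(r)$ and $-r^3h'(r)$ are positive and increase to $\kappa$ and $2\kappa$, and $0\le h''(r)\le Cr^{-4}$.
\item[(b)] If $\|\vb\|\le r$ and $1\le r\le R/2$, then $\cE(\vb)\ge c/r$. If $0<r\le R$, then $\cE(r\vb_0/R)\le\kappa/r$.
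\item[(c)] If $\cR(\vb)\le\log2$ and $\|\vb\|\ge14$, the angle between $\vb$ and $\vb_0$ is at most $\pi/6$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:pop}.}
The identity $Z\sigma(rZ)=Z_+-|Z|\sigma(-r|Z|)$ gives $F'=\mu-h$. A change of variables gives
\[
r^2h(r)=2\mu\int_0^\infty t\sigma(-t)e^{-t^2/(2r^2)}dt,\qquad
-r^3h'(r)=2\mu\int_0^\infty t^2\sigma'(t)e^{-t^2/(2r^2)}dt.
\]
The integrals increase to $\pi^2/12$ and $\pi^2/6$. The same formula holds for $r^4h''(r)$ with the nonnegative integrable function $-t^3\sigma''(t)$. This proves (a).

If $\phi$ is the angle between $\vb$ and $\vb_0$, then $\cR(\vb)=F(\|\vb\|)-F'(R)\|\vb\|\cos\phi$, and $0\le F'(R)\le\mu$. For $\|\vb\|\le R$, it follows that
\[
\cE(\vb)\ge\int_{\|\vb\|}^R\{h(t)-h(R)\}\,dt,
\]
with equality when $\phi=0$. Restricting the integral to $[r,3r/2]$ gives the lower bound $(r/2)^2|h'(2r)|\ge c/r$, while $h(t)\le\kappa/t^2$ gives the upper bound in (b). Finally, $F(r)\ge\mu r$, so $\cR(\vb)\ge\mu\|\vb\|\{1-(\cos\phi)_+\}$. Since $\log2/(14\mu)<1-\sqrt3/2$, (c) follows.
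\hfill$\Box$

\begin{lem}[Comparison sequences]\label{lem:comp}
For $0<\ep\le1/4$ there is $\delta\in(0,1/8]$ with the following property. Let $w_1,w_2,\ldots$ be positive, let $W_b=\sum_{l\le b}w_l$, and define $\rho_b$ by \eqref{eq:rho} with $w_l$ in place of $n_l$.
\begin{itemize}
\item[(a)] Let $j<b$. If $t_l=3(\rho_b/\rho_j)^{1+\ep}$ for $l\le j$ and $t_l=(\rho_b/\rho_l)^{1+\ep}$ for $j<l\le b$, then $\sum_{l\le b}w_l\{\varphi(t_l)+\delta t_l^3\}<0$.
\item[(b)] If $1\le t_l\le(\rho_b/\rho_l)^{1-\ep}$ for $l\le b$, then $\sum_{l\le b}w_l\{\varphi(t_l)-\delta t_l^3\}\ge\delta W_b$.
\end{itemize}
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:comp}.}
We first show that, for small $\delta$ and all $t\ge1$,
\begin{equation}\label{eq:point}
\varphi(t)+\delta t^3\le(1+2\delta)\varphi(t^{1/(1+\ep)}),\qquad
\varphi(t)-2\delta t^3\ge(1-4\delta)\varphi(t^{1/(1-\ep)}).
\end{equation}
The two differences that must be nonnegative are
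\begin{gather*}
(1+2\delta)\{\varphi(t^{1/(1+\ep)})-\varphi(t)\}+\delta t^2(6-5t),\\
(1-4\delta)\{\varphi(t)-\varphi(t^{1/(1-\ep)})\}+2\delta t^2(6-5t).
\end{gather*}
All terms are nonnegative for $t\le6/5$. On $[6/5,\infty)$, the expressions in braces divided by $t^3$ are continuous and positive, with limits $2$ and $\infty$. They are therefore bounded below by a positive constant, and \eqref{eq:point} follows.

By \eqref{eq:rho}, the sum $S_b=\sum_{l\le b}w_l(3\rho_l^{-2}-2\rho_b\rho_l^{-3})$ does not change with $b$, so $S_b=w_1$. Its terms with $l\le j$ add up to $S_j-2(\rho_b-\rho_j)V_j\rho_j^{-3}$, with $V_j$ formed from the $w_l$. Put $u=\rho_b/\rho_j$. Multiplying by $\rho_b^2$ and using \eqref{eq:VN}, we obtain
\[
\sum_{l\le b}w_l\varphi(\rho_b/\rho_l)>0,\qquad
\sum_{j<l\le b}w_l\varphi(\rho_b/\rho_l)=2V_ju^2(u-1)\le5W_ju^3.
\]
In (a), the terms with $l>j$ thus contribute at most $10W_ju^3$, by \eqref{eq:point}. For $l\le j$ we have $t_l\ge3u\ge3$, so $\varphi(t_l)+\delta t_l^3\le-t_l^3/2\le-13u^3$. The total is negative. In (b), \eqref{eq:point} and monotonicity give $\varphi(t_l)-\delta t_l^3\ge\delta+(1-4\delta)\varphi(\rho_b/\rho_l)$. Summing proves the claim.
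\hfill$\Box$

\medskip
For the next lemma, let $Z_i$ be independent standard normal variables and define
\[
h_i(r)=|Z_i|\sigma(-r|Z_i|),\qquad T_i(r;a)=h_i(a)+h_i'(a)(r-a).
\]
On $[0,\infty)$, $h_i$ is decreasing and convex, with $h_i(a)\le1/a$ and $|h_i'(a)|\le1/a^2$. Since $\partial_aT_i(r;a)=h_i''(a)(r-a)$, for $r\ge0$ we have:
\begin{equation}\label{eq:mono}
a\mapsto T_i(r;a)\text{ increases on }[0,r],\text{ decreases on }[r,\infty),\text{ and }T_i(r;r)=h_i(r).
\end{equation}
Let $j(i)$ be the batch containing observation $i$. Given deterministic weights $\omega_j>0$, put $w_j=\omega_jn_j$ and $W_b=\sum_{j\le b}w_j$, and write
\[
\PP_bf_i=\frac1{W_b}\sum_{i:\,j(i)\le b}\omega_{j(i)}f_i.
\]

\begin{lem}[Deterministic expansion points]\label{lem:det}
For $\delta\in(0,1)$ there are $r_0\ge1$ and $c>0$, depending only on $\delta$, with the following property. Let $r_0\le a_1\le\cdots\le a_b\le r$ be deterministic, and put $t_j=r/a_j$ and $\Lambda=a_1^2\sum_{j\le b}w_ja_j^{-3}/\max_{j\le b}\omega_j$. With probability at least $1-6e^{-c\Lambda}$,
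\begin{equation}\label{eq:det}
\Big|\frac{W_br^2}\kappa\PP_bT_i(r;a_{j(i)})-\sum_{j\le b}w_j\varphi(t_j)\Big|\le\delta\sum_{j\le b}w_jt_j^3.
\end{equation}
If all $a_j$ equal $a$, then on the same event $a^2\PP_bh_i(a)$ and $a^3\PP_b|h_i'(a)|$ are within $\delta$ of $\kappa$ and $2\kappa$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:det}.}
Write $T_i(r;a)=h_i(a)+a|h_i'(a)|-r|h_i'(a)|$. Consider the weighted sums of $h_i(a_{j(i)})$, $a_{j(i)}|h_i'(a_{j(i)})|$ and $|h_i'(a_{j(i)})|$. By Lemma~\ref{lem:pop}, for large $r_0$ their means have relative error at most $\delta/20$ with respect to
\[
\kappa\sum_jw_ja_j^{-2},\qquad2\kappa\sum_jw_ja_j^{-2},\qquad2\kappa\sum_jw_ja_j^{-3}.
\]
The summands are nonnegative and bounded by $\max_j\omega_j$ times $a_1^{-1}$, $a_1^{-1}$ and $a_1^{-2}$, respectively. In each case the mean is at least $\Lambda/2$ times this bound. By Bernstein's inequality, with the stated probability the three sums have relative error at most $\delta/5$ with respect to the displayed values. Both claims follow, since $3t_j^2+2t_j^3\le5t_j^3$.
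\hfill$\Box$

\medskip
For $\va\in\mathbb R^p$, a unit vector $\vv$ and $\zeta=\vx^\top\vv$, define
\[
\psi(\vx;\va,\vv,r)=\zeta_+-\zeta\{\sigma(\vx^\top\va)+\sigma'(\vx^\top\va)(r\zeta-\vx^\top\va)\}.
\]

\begin{lem}[Arbitrary sparse expansion points]\label{lem:unif}
For $\delta\in(0,1)$ there is $K=K(\delta)$ with the following property. Let $K\le A\le r\le N$ and $KkLA\le n\le N$. With probability at least $1-e^{-4L}$,
\[
\frac1n\sum_{i=1}^n\psi(\vx_i;\va,\vv,r)\le\frac\kappa{r^2}\{\varphi(r/A)+\delta(r/A)^3\}
\]
for all $k$-sparse $\va,\vv$ such that $\|\va\|\le A$, $\|\vv\|=1$, and either $\|\va\|\le14$ or the angle between $\va$ and $\vv$ is at most $\pi/3$.
\end{lem}

\noindent\textbf{Proof of Lemma \ref{lem:unif}.}
By Markov's inequality, $\max_i\|\vx_i\|\le e^{4L}$ with probability at least $1-e^{-6L}$. On this event, $\psi$ is $e^{CL}$-Lipschitz in $(\va,\vv)$ on $\{\|\va\|\le A,\|\vv\|\le1\}$, with $C$ absolute. Hence the admissible pairs contain a deterministic net of size at most $e^{CkL}$ that approximates the average to within $N^{-3}$. For large $K$, $N^{-3}\le\kappa\delta r/(2A^3)$. It therefore suffices to prove the bound for one pair, with $\delta/2$ in place of $\delta$ and failure probability $2e^{-C'kL}$, where $C'$ is a large absolute constant.

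Write $\alpha=\|\va\|$, $\vx^\top\va=\alpha z$ and $\zeta=z\cos\phi+z'\sin\phi$, with $z,z'$ independent standard normal variables. By Lemma~\ref{lem:pop}, we can choose $\alpha_0\ge14$, depending only on $\delta$, such that for $\alpha\ge\alpha_0$
\[
\alpha^3|h'(\alpha)|\ge\kappa(2-\delta/32),\qquad F'(\alpha)-\alpha F''(\alpha)\ge0.3.
\]

(i) Suppose $\alpha\le\alpha_0$. Then $|\psi+r\sigma'(\alpha z)\zeta^2|\le2|\zeta|$, and $\E\{\sigma'(\alpha z)\zeta^2\}\ge c_0$ for some $c_0=c_0(\alpha_0)>0$. By Bernstein's inequality, the average is at most $-c_0r+2+CK^{-1/2}r$. For large $K$ this is below $-2\kappa r/A^3\le\kappa r^{-2}\varphi(r/A)$, as required.

(ii) Suppose $\alpha>\alpha_0$, so that $0\le\phi\le\pi/3$. Put $s=\sin\phi$. Gaussian integration by parts gives $\E\sigma'(\alpha z)=F'(\alpha)/\alpha$. Thus
\begin{align*}
\E\psi&=\mu-F'(\alpha)\cos\phi-F''(\alpha)\cos\phi\,(r\cos\phi-\alpha)-rs^2F'(\alpha)/\alpha\\
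&=h(\alpha)+h'(\alpha)(r-\alpha)+\{F'(\alpha)-\alpha F''(\alpha)\}(1-\cos\phi-rs^2/\alpha).
\end{align*}
Since $1-\cos\phi\le2s^2/3$ and $r\ge\alpha$,
\begin{equation}\label{eq:mean}
\E\psi\le\kappa\Big\{\frac3{\alpha^2}-\Big(2-\frac\delta{32}\Big)\frac r{\alpha^3}\Big\}-\frac{rs^2}{10\alpha}.
\end{equation}
Let $H=r(\alpha^{-2}+s^2)$, so that $H\ge\max(\alpha^{-1},s)$ and $s^2\le H/\alpha$. If $\zeta$ and $z$ have different signs, then $|\zeta|\le s|z'|$ and $|z|\le2s|z'|$. Therefore
\begin{align*}
|\psi|&\le s|z'|\mathbf1\{|z|\le2s|z'|\}+e^{-\alpha|z|}(|\zeta|+r\zeta^2+\alpha|z\zeta|)\\
&\le s|z'|\mathbf1\{|z|\le2s|z'|\}+CHe^{-\alpha|z|/2}(1+z'^2),
\end{align*}
where we used $|\zeta|\le H(\alpha|z|+|z'|)$ and $r\zeta^2\le H(\alpha^2z^2+z'^2)$. For integers $m\ge2$, this gives
\[
\E|\psi|^m\le C^mm!\,(s^{m+1}+H^m/\alpha)\le m!\,(CH)^m/\alpha.
\]
As $kL/n\le1/(K\alpha)$, Bernstein's inequality bounds the deviation of the average from its mean by
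\[
CK^{-1/2}H/\alpha=CK^{-1/2}(r/\alpha^3+rs^2/\alpha).
\]
For large $K$, the last term of \eqref{eq:mean} absorbs the second part. The average is then at most $\kappa r^{-2}\{\varphi(t)+\delta t^3/16\}$, where $t=r/\alpha\ge t_0:=r/A\ge1$. For $t\le2t_0$, the expression in braces is at most $\varphi(t_0)+\delta t_0^3/2$. It is decreasing for $t\ge2$, so this bound holds for all $t\ge t_0$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:limit}}

Take $\delta$ from Lemma~\ref{lem:comp}, with $w_j=n_j$, and take $K$ large.

\noindent\textbf{Step 1 (a necessary inequality).}
Suppose that $b\ge2$ is the first index with $\|\bb{b}\|>\bar r_b$. Put $r=\bar r_b$ and $\vv=\bb{b}/\|\bb{b}\|$. By \eqref{eq:shrink} and convexity of the surrogate, $\langle\nabla\breve\cL^{(b)}(r\vv),\vv\rangle\le0$. Set $\va_j=\bb{j}$ for $j<b$ and $\va_b=r\vv$. Since $y_i\vx_i^\top\vv\le(\vx_i^\top\vv)_+$,
\begin{equation}\label{eq:nec}
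0\le-N_b\langle\nabla\breve\cL^{(b)}(r\vv),\vv\rangle\le\sum_{j\le b}\sum_{i\in\mathcal D^{(j)}}\psi(\vx_i;\va_j,\vv,r).
\end{equation}
We will bound the right side, on an event that does not depend on the path, by
\begin{equation}\label{eq:neg}
\frac\kappa{r^2}\sum_{j\le b}n_j\{\varphi(r/\bar r_j)+\delta(r/\bar r_j)^3\}.
\end{equation}
This is negative by Lemma~\ref{lem:comp}(a) with starting index $1$, which contradicts \eqref{eq:nec}.

\noindent\textbf{Step 2 (case (a)).}
For every $j\le b\le B$, apply Lemma~\ref{lem:unif} to batch $j$ with $A=\bar r_j$ and $r=\bar r_b$. The total failure probability is at most $B^2e^{-4L}\le e^{-L}$. By the choice of $b$, $\|\va_j\|\le\bar r_j$. By Lemma~\ref{lem:pop}(c), each $\va_j$ of norm above $14$ is within angle $\pi/3$ of $\vv$. Summing over $j$ gives \eqref{eq:neg}.

\noindent\textbf{Step 3 (case (b)).}
Here $\vv=\vb_0/R$. With $Z_i=\vx_i^\top\vv$, \eqref{eq:mono} gives
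\[
\psi(\vx_i;\va_j,\vv,r)=T_i(r;\|\va_j\|)\le T_i(r;\bar r_j).
\]
Apply Lemma~\ref{lem:det} for every $b$, with $\omega_j=1$ and $a_j=\bar r_j$. Since $\Lambda\ge n_1/r_*\ge KL$, we obtain \eqref{eq:neg} for all $b$ with probability at least $1-e^{-L}$.

\noindent\textbf{Step 4 (remaining claims).}
The error bounds follow from the triangle inequality and Lemma~\ref{lem:pop}(b). Suppose that, in case (a), $\bb{1}$ is a lasso estimate with parameter $\lambda\ge r_*^{-2}$ and norm above $r_*$. Let $\vv$ be its direction. Optimality and convexity give $-\langle\nabla\breve\cL^{(1)}(r_*\vv),\vv\rangle\ge\lambda\|\vv\|_1\ge r_*^{-2}$. Lemma~\ref{lem:unif} with $A=r=r_*$ bounds the same quantity by $\kappa(1+\delta)r_*^{-2}<r_*^{-2}$, a contradiction.
\hfill$\Box$

\subsection{Proof of Theorems \ref{thm:lasso} and \ref{thm:weight}}

We prove \eqref{eq:norm} and \eqref{eq:err} for both choices $\omega_j=1$ and $\omega_j=N_j+N_{j-1}$. The sequence $\rho_b$ is formed from $w_j=\omega_jn_j$, while $\lambda_b$ and the numerator of $G$ keep the unweighted $N_b$. In both cases,
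\begin{equation}\label{eq:w}
\max_{j\le b}\omega_j\le2W_b/N_b.
\end{equation}

\noindent\textbf{Step 1 (the restricted path).}
Let $r_b\ve_1$ be the path obtained by restricting every minimization to multiples of $\ve_1$. Step 6 will show that this is the unrestricted path. Put $Z_i=x_{i1}$ and $d_i=(Z_i)_+-y_iZ_i\ge0$. Then
\[
\ell_i(r\ve_1)=\log(1+e^{-r|Z_i|})+d_ir.
\]
The negative derivative of the restricted surrogate is
\[
D_b(r)=\PP_b\{T_i(r;\alpha_i)-d_i\},
\]
where $\alpha_i=r_{j(i)}$ for $j(i)<b$ and $\alpha_i=r$ for $j(i)=b$. Almost surely the restricted objective is coercive and $D_b$ is strictly decreasing. Hence, for $r>0$,
\begin{equation}\label{eq:kkt}
r_b\ge r\iff D_b(r)\ge\lambda_b,\qquad r_b\le r\iff D_b(r)\le\lambda_b.
\end{equation}
If $r$ and all earlier estimates are nonnegative, \eqref{eq:mono} gives
\begin{equation}\label{eq:dom}
D_b(r)\le U_b(r):=\PP_b\{h_i(r)-d_i\}.
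\end{equation}

\noindent\textbf{Step 2 (constants and concentration).}
Take $\delta$ from Lemma~\ref{lem:comp}. Choose $0<\eta\le\delta$ with $(2+\eta)(1-\eta)^{-3}\le2+\delta$, and put $c_1=(\kappa\delta/3)^{1/2}$. Define
\[
\underline r_b=c_1\min_{j\le b}\theta_j(\rho_b/\rho_j)^{1-\ep}.
\]
Since $\theta_b$ is nondecreasing, so is $\underline r_b$. Also $c_1\theta_1\le\underline r_b\le c_1\theta_b$, and $\underline r_b/\underline r_l\le(\rho_b/\rho_l)^{1-\ep}$ for $l\le b$. Take a large integer $r_0$ depending on $\eta$, and then take $K\ge2r_0/c_1$ large. We claim that, with probability at least $1-Ce^{-2L}$, the following hold for all $b\le B$.
\begin{itemize}
\item[(E1)] For all $M\in[r_0,\theta_b]$, we have $|M^2\PP_bh_i(M)-\kappa|\le\eta/8$ and $\kappa\le M^3\PP_b|h_i'(M)|\le2$.
\item[(E2)] Both $\PP_bd_i$ and $\PP_bh_i(R)$ are within $\eta\lambda_b/8$ of $h(R)$. In particular, $|U_b(R)|\le\lambda_b/2$.
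\item[(E3)] Inequality \eqref{eq:det} holds with accuracy $\eta$ for $a_l=(1-\eta)\underline r_l$ and $r=\underline r_b$.
\item[(E4)] For every $j<b$ with $\theta_j(\rho_b/\rho_j)^{1+\ep}\le\theta_b$, inequality \eqref{eq:det} holds with accuracy $\eta$ for $r=a_b$, where $a_l=\theta_j$ for $l\le j$ and $a_l=3\theta_j(\rho_l/\rho_j)^{1+\ep}$ for $l>j$.
\end{itemize}
For (E1), apply Lemma~\ref{lem:det} with accuracy $\eta/16$ at the integers in $[r_0,\theta_b+1]$. Both $h_i$ and $|h_i'|$ are decreasing, so for large $r_0$ the bounds extend to real $M$. Together, (E1), (E3) and (E4) use at most $CN^2$ applications of the lemma. All expansion points lie in $[r_0,3\theta_b]$, and $N_b\ge100L\theta_b^4$. By \eqref{eq:w}, $\Lambda\ge N_b/(54\theta_b^3)\ge KL$ in each application, which suffices.

For (E2), note that $\E(d_i\mid Z_i)=h_i(R)$ and
\[
\E h_i(R)^m\le\E d_i^m=\E\{|Z_i|^m\sigma(-R|Z_i|)\}\le m!\,R^{-m-1}.
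\]
By Bernstein's inequality and \eqref{eq:w}, both deviations are at most $C\lambda_b/R$, except with probability $4e^{-3L}$. Since $R\ge K$, the claim follows. We work on this event from now on.

\noindent\textbf{Step 3 (lower bound on the path).}
Put $M_b=\max_{l\le b}r_l$. We prove by induction that
\begin{equation}\label{eq:ind}
r_b\le\theta_b,\qquad M_b\ge\underline r_b,\qquad r_b\ge(1-\eta)M_b.
\end{equation}
Assume these bounds at all earlier indices. In particular, the earlier estimates are at least $r_0$.

(i) If $\theta_b=R$, then $U_b(\theta_b)\le\lambda_b$ by (E2). Otherwise (E1) gives $U_b(\theta_b)\le\theta_b^{-2}=\lambda_b$. By \eqref{eq:kkt} and \eqref{eq:dom}, $r_b\le\theta_b$.

(ii) Put $r=\underline r_b$. If an earlier estimate is at least $r$, then $M_b\ge r$. Otherwise $(1-\eta)\underline r_l\le r_l\le r$ for all $l<b$. Let $t_l=r/\underline r_l$. By \eqref{eq:mono}, (E3), the choice of $\eta$ and Lemma~\ref{lem:comp}(b),
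\[
D_b(r)+\PP_bd_i\ge\frac\kappa{W_br^2}\sum_{l\le b}w_l\Big\{3t_l^2-\frac{2+\eta}{(1-\eta)^3}t_l^3\Big\}\ge\frac{\kappa\delta}{r^2}\ge\frac3{\theta_b^2}.
\]
By (E2), $\PP_bd_i\le h(R)+\lambda_b\le2\theta_b^{-2}$. Thus $D_b(r)\ge\theta_b^{-2}\ge\lambda_b$, and $r_b\ge r$.

(iii) The last bound in \eqref{eq:ind} is immediate if $r_b=M_b$. Otherwise let $M=M_b=r_j$ with $j<b$, and put $r=(1-\eta)M$. For $j(i)\le j$, we have $0\le r_{j(i)}\le M$, so
\[
T_i(r;r_{j(i)})\ge T_i(M;r_{j(i)})+\eta M|h_i'(M)|.
\]
For $j<j(i)\le b$, the expansion point $\alpha_i$ lies in $[r,M]$ by the induction hypothesis. Hence
\[
T_i(r;\alpha_i)\ge T_i(r;M)=h_i(M)+\eta M|h_i'(M)|.
\]
Now $D_j(M)=\lambda_j$, and $r_0\le M\le\theta_j\le\theta_b$. Summing and using (E1), we get
\[
W_bD_b(r)\ge W_j\lambda_j+W_bU_b(M)-W_jU_j(M)+\kappa\eta W_b/M^2.
\]
By (E1) and (E2), both $U_j(M)$ and $U_b(M)$ are within $\eta/(4M^2)$ of $\kappa/M^2-h(R)$. By \eqref{eq:dom}, $U_j(M)\ge\lambda_j$. Since $\kappa>1/2$,
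\[
W_bD_b(r)\ge W_j\lambda_j+(W_b-W_j)U_j(M)\ge W_b\lambda_j\ge W_b\lambda_b.
\]
Thus $r_b\ge r$, which completes the induction. In particular, $r_b\ge(1-\eta)\underline r_b$, which is the lower bound in \eqref{eq:norm}.

\noindent\textbf{Step 4 (upper bound on the path).}
Fix $b$ and let $j$ attain the minimum on the right of \eqref{eq:norm}. If $j=b$, use $r_b\le\theta_b$. Otherwise, minimality gives $\theta_j(\rho_l/\rho_j)^{1+\ep}\le\theta_l$ for $j<l\le b$. Hence (E4) applies to every pair $(j,l)$, with the same sequence $a_1,a_2,\ldots$ in each case. For $l\le j$ we have $r_l\le\theta_j=a_l$. If $j<l\le b$ and the bound holds before $l$, then \eqref{eq:mono}, (E4) and Lemma~\ref{lem:comp}(a) give
\[
D_l(a_l)\le\PP_lT_i(a_l;a_{j(i)})<0.
\]
So $r_l\le a_l$. At $l=b$ this is the upper bound in \eqref{eq:norm}.

\noindent\textbf{Step 5 (error bounds).}
If $R\ge2\lambda_b^{-1/2}$, then $r_b\le R/2$. Otherwise $R/2\in[r_0,\theta_b]$ and $t:=R^3\lambda_b/32\le R/2$. By (E1) and (E2),
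\[
D_b(R-t)\le U_b(R)+t\,\PP_b|h_i'(R/2)|\le\lambda_b/2+16t/R^3=\lambda_b.
\]
This proves the lower bound in \eqref{eq:err}.

For the upper bound, let $G=G(-\ep)$, or $G=1$ if $\theta_1=R$. Put $c_2=(1-\eta)c_1\le1/2$ and $N_*=G^2C_0^2LR^4$, so that $GR^2\lambda_b=(N_*/N_b)^{1/2}$. Step 3 and the definition of $G$ give
\begin{equation}\label{eq:env}
r_b\ge1\vee\big[c_2R\min\{1,(N_b/N_*)^{1/4}\}\big].
\end{equation}
We improve this bound by comparison with a sequence that tends to $R$.

For $0<\nu\le1/4$ and $\tau\ge1$, let $f(t)=\min\{1,t^{-\nu},\tau^{1/2-\nu}t^{-1/2}\}$. We have
\begin{equation}\label{eq:f}
\frac1t\int_0^t\{f(u)-f(t)\}^2du\le\xi f(t)\quad(t\ge1),\qquad\xi:=\max\{6\nu^2,2\tau^{-\nu}\}.
\end{equation}
Indeed, for $t\le\tau$ we have $0\le f(u)-f(t)\le u^{-\nu}-t^{-\nu}$, which bounds the left side by $2\nu^2t^{-2\nu}/\{(1-2\nu)(1-\nu)\}$. For $t>\tau$,
\[
\int_0^tf(u)^2du\le\tau^{1-2\nu}\{2+\log(t/\tau)\}\le2\tau^{1-2\nu}\sqrt{t/\tau}=2\tau^{-\nu}tf(t).
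\]
Choosing $\nu$ and then $\tau$ makes $\xi$ arbitrarily small.

Let $K_1\ge1$, $t_b=N_b/(K_1N_*)$ and $f_b=f(t_b)$. Define the nondecreasing sequence
\[
a_b=\begin{cases}1\vee\{c_2R(N_b/N_*)^{1/4}\},&N_b<N_*,\\ R-(1-c_2)Rf_b,&N_b\ge N_*.\end{cases}
\]
We show by induction that $r_b\ge a_b$. For $t_b\le1$ this is \eqref{eq:env}. For $t_b>1$, put $r=a_b$ and $E_i=h_i(r)-T_i(r;a_{j(i)})\ge0$. Every expansion point $\alpha_i$ lies in $[a_{j(i)},R]$. Treating $\alpha_i\le r$ and $\alpha_i\ge r$ separately in \eqref{eq:mono} gives $T_i(r;\alpha_i)\ge T_i(r;R)-E_i$. Since now $\theta_b=R$, (E1), (E2) and \eqref{eq:w} imply
\begin{equation}\label{eq:late}
D_b(r)\ge-\lambda_b+\frac{\kappa f_b}{2R^2}-\frac2{N_b}\sum_{j(i)\le b}E_i.
\end{equation}

The $E_i$ are independent, and $0\le E_i\le R|h_i'(a_{j(i)})|\le R$. In the following bounds, $C$ depends on $c_2$ but not on $K_1$, $\nu$ or $\tau$. By Lemma~\ref{lem:pop}, the batches with $N_j<N_*$ contribute to $\sum_i\E E_i$ at most
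\[
\frac C{R^2}\sum_{j:\,N_j<N_*}n_j(N_j/N_*)^{-3/4}\le\frac{CN_*}{R^2}.
\]
For the other batches, $a_j\ge c_2R$, and the bound on $h''$ gives $\E E_i\le C(f_j-f_b)^2/R^2$. Since $f$ is nonincreasing, comparison with the integral in \eqref{eq:f} bounds their contribution by $C\xi N_bf_b/R^2$. By Bernstein's inequality, outside a further event of probability at most $Ce^{-2L}$, we have $\sum_iE_i\le2\sum_i\E E_i+CRL$ for all $b$ with $t_b>1$. Also
\[
RL\le N_*/R^2,\qquad R^2\lambda_b\le(K_1t_b)^{-1/2},\qquad f_b\ge t_b^{-1/2}.
\]
Substituting in \eqref{eq:late},
\[
D_b(r)-\lambda_b\ge\frac{f_b}{R^2}\Big(\frac\kappa2-\frac2{\sqrt{K_1}}-\frac C{K_1}-C\xi\Big).
\]
This is nonnegative for large $K_1$ and small $\xi$, so $r_b\ge a_b$. Consequently,
\[
R-r_b\le R\sqrt{\tau/t_b}=\sqrt{\tau K_1}\,GR^3\lambda_b.
\]
For $t_b\le1$ the same bound follows from $r_b\ge0$. This proves \eqref{eq:err} for the restricted path.

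\noindent\textbf{Step 6 (inactive covariates).}
The restricted path and all events used so far depend only on the pairs $(Z_i,y_i)$. Condition on these pairs and fix $b$. For $j(i)\le b$, put $\alpha_i=r_{j(i)}\ge0$ and $\gamma_i=|h_i'(\alpha_i)|^{1/2}|r_b-\alpha_i|$.

The second derivative of $r\mapsto\ell_i(r\ve_1)$ is $|h_i'(r)|$, which decreases on $[0,\infty)$. Hence the Taylor polynomial of this function at $\alpha_i$ is at most $\log2$ at $r=0$. Since $h_i(\alpha_i)^2\le|h_i'(\alpha_i)|$ and $d_ir_b\ge0$, the polynomial is at least $-\gamma_i+\gamma_i^2/2\ge-1+\gamma_i^2/4$ at $r=r_b$. The exact losses of batch $b$ satisfy the same two bounds, with $\gamma_i=0$. Comparing the objective at $r_b$ and at $0$ gives $\PP_b\gamma_i^2\le4(1+\log2)\le7$.

For $l\ge2$, the $l$th partial derivative at $r_b\ve_1$ of the surrogate built from the restricted path is $\PP_b(\varrho_ix_{il})$, where
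\[
\varrho_i=\sigma(\alpha_iZ_i)-y_i+\sigma'(\alpha_iZ_i)Z_i(r_b-\alpha_i).
\]
Since $|\varrho_i|\le1+\gamma_i/2$, we have $\PP_b\varrho_i^2\le6$. By \eqref{eq:w}, this derivative is conditionally a centered normal variable with variance at most $12/N_b$. Except with probability $2pB\exp(-C_0^2L/24)\le2e^{-2L}$, it is smaller than $\lambda_b$ in absolute value for all $l\ge2$ and $b\le B$.

By induction on $b$, the vector $r_b\ve_1$ therefore satisfies the optimality conditions of the unrestricted problem. The surrogate is a strictly convex function of the linear predictors, so all minimizers have the same gradient. The strict inequalities force every minimizer to be a multiple of $\ve_1$, which gives uniqueness. Taking $\omega_j=1$ proves Theorem~\ref{thm:lasso}.

\noindent\textbf{Step 7 (increasing weights).}
For $\omega_j=N_j+N_{j-1}$ we have $W_b=N_b^2$. Proposition~\ref{prop:rho}(a), applied to the $w_j$, gives $\rho_b/\rho_j\ge c(N_b/N_j)^{2/5}$. Thus $G(-1/4)$ is bounded by an absolute constant. Theorem~\ref{thm:weight} follows from \eqref{eq:err} with $\ep=1/4$ and from $0\le r_b\le R$.
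\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:ratio}}

The upper bound on $\Pi$ follows from \eqref{eq:err}, \eqref{eq:off} and $R-r_b\le R$. For the lower bound, let $(j,b)$ attain the maximum in $G(\ep)$, and take $R=6\lambda_j^{-1/2}(\rho_b/\rho_j)^{1+\ep}\ge K$. By \eqref{eq:norm}, $r_b\le R/2$. Hence
\[
\Pi\ge\frac{R/2}{CR^3\lambda_b}=\frac{\lambda_j/\lambda_b}{72C(\rho_b/\rho_j)^{2(1+\ep)}}=\frac{G(\ep)}{72C}.
\]

Part (a) follows from $\rho_b\asymp b^{1/5}$. In (b), Proposition~\ref{prop:rho}(c) gives
\[
G(\pm\ep)\asymp\max\{1,\sqrt q/\chi(q)^{2(1\pm\ep)}\}^B.
\]
With $\chi=\chi(q)$, we have $q-\chi^4=\chi^2(\chi-1)(2-\chi)$. This is positive for $1<q<16$ and negative for $q>16$, so (b) holds for small $\ep$.

For (c), fix $b$ and let $j\le b$ be the first index with $N_j\ge n_b$. Since the sizes are nondecreasing, $N_j\le2n_b$ and $n_l\le N_j$ for $l\le b$. By Proposition~\ref{prop:rho}(b),
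\[
G(1/8)\ge c(N_b/N_j)^{1/2-9/20}\ge c(N_b/n_b)^{1/20}.
\]
As $e^L\ge n_1\ge K^4$, the lower bound on $\Pi$ holds with probability above $1/2$ for large $K$. Thus $A\ge cG(1/8)$, and for $b\ge2$,
\[
\log(N_b/N_{b-1})\ge n_b/N_b\ge cA^{-20}.
\]
Summing over $b=2,\ldots,B$ completes the proof.
\hfill$\Box$

\end{document}
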